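\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[noadjust]{cite}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\hbt}{\widehat{\boldsymbol{\theta}}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ls}{\mathfrak{L}}
\newcommand{\Lp}{\overline{\mathfrak{L}}}
\newcommand{\sw}{\sigma_{\sf w}}
\newcommand{\rem}[1]{\smallskip\noindent\textit{\textbf{Remark #1.}}}
\newcommand*{\QEDB}{\hfill\ensuremath{\blacksquare}}

\begin{document}

\title{Stable Autoregressive Estimation\\ without Restricted Eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
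We study $\ell_1$-regularized least squares estimation of a univariate autoregressive model with sub-Gaussian innovations. Kazemipour, Miran, Pal, Babadi and Wu bounded its error by way of a restricted eigenvalue condition for the Toeplitz matrix of covariates. We give a short, self-contained proof of their bound that uses no such condition. The parameters lie in the unit $\ell_1$ ball, and on this ball the difference between the empirical and expected losses has a small $\ell_1$-Lipschitz constant. The penalty absorbs this difference, so only the curvature of the expected loss matters. The single probabilistic step reduces, by convexity, to a Chernoff bound for independent scalar variables. The proof also shows that the sampling requirement and the compressibility hypothesis of the original theorem can be dropped.
\end{abstract}

\section{Introduction}
An autoregressive (AR) model of large order $p$ often has only a few significant lags. One then hopes to estimate it from $n\ll p$ regression equations by $\ell_1$-regularized least squares, also called the LASSO. The apparent obstacle is that the covariates are shifts of a single sample path, so that neither the rows nor the columns of the design are independent. Kazemipour, Miran, Pal, Babadi and Wu \cite{KMPBW} treat this problem for sub-Gaussian innovations and parameters with $\|\bt\|_1\le1-\eta$. Their main theorem gives an $\ell_2$ error of order $\sqrt{s\log p/n}$, plus a term for the distance from $\bt$ to the $s$-sparse vectors, provided that
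\begin{equation}\label{eq:old}
n>s\max\{d_0(\log p)^2,\ d_1(p\log p)^{1/2}\}.
\end{equation}

The analyses of the LASSO for time series that we know to reach this rate share one plan. They bound the gradient of the loss at $\bt$, confine the error to a cone, and verify a Restricted Eigenvalue (RE) condition for the design on that cone. In \cite{KMPBW} this takes a large deviation theorem of Rudzkis \cite{Rudzkis}, a martingale inequality, a lemma of Bickel, Ritov and Tsybakov \cite{BRT}, and the general error bound of Negahban et al.\ \cite{NRWY}. For Gaussian processes, Basu and Michailidis \cite{BM} obtain the RE condition from the Hanson--Wright inequality and a discretization of the sparse vectors. Wong, Li and Tewari \cite{WLT} use mixing. The most direct version of the plan, found in Kock and Callot \cite{KC} and Mendes and Lopes \cite{ML}, transfers the RE condition from the true covariance to the sample covariance through an entrywise bound. It still needs all three steps, and the transfer requires $n$ to be at least of order $s^2\log p$.

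Our argument draws on a different group of ideas. Greenshtein and Ritov \cite{GR} and Chatterjee \cite{Chatterjee} use entrywise covariance bounds on an $\ell_1$ ball to obtain slow rates with no condition on the design. For independent data and Lipschitz losses, van de Geer \cite{vdG} obtains fast rates by bounding the increments of the empirical process in the $\ell_1$ distance and using the curvature of the population risk. Lemma~\ref{lem:det} below is an elementary instance of her scheme. Loh and Wainwright \cite{LW}, working under restricted strong convexity, use an $\ell_1$ side constraint to absorb a squared $\ell_1$ norm into the penalty. Han, Lu and Liu \cite{HLL} tune a Dantzig-type estimator for Gaussian vector autoregressions in proportion to the entrywise covariance error times an $\ell_1$ bound on the parameters.

This paper shows that these ideas give the theorem of \cite{KMPBW} in two short lemmas. First, one chain of inequalities replaces the gradient bound, the cone and the RE condition. It involves only one random quantity, the largest error among the sample covariances. Second, this quantity is controlled with no concentration theory for dependent variables, because each covariance error is, after scaling, an average of sums of independent variables. The sparsity level enters only in the last line of the argument, so condition (\ref{eq:old}) is never needed.

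Section~\ref{sec:not} fixes the model, Section~\ref{sec:res} states the results and compares them with \cite{KMPBW}, and Section~\ref{sec:conc} concludes. The proofs are in the Appendix and invoke none of the cited results.

\section{Notations and Problem Formulation}\label{sec:not}
Let $p\ge2$. We observe $x_{-p+1},\dots,x_n$ from the stationary process
\begin{equation}\label{eq:ar}
x_k=\theta_1x_{k-1}+\cdots+\theta_px_{k-p}+w_k .
\end{equation}
The innovations $w_k$ are i.i.d.\ with mean zero and variance $\sw^2>0$. They are sub-Gaussian, and we fix $K>0$ with
\begin{equation}\label{eq:subg}
\E\exp(w_k^2/K^2)\le2 .
\end{equation}
Since $e^y\ge1+y$, this forces $K\ge\sw$.

Except in Corollary~\ref{cor:stable} and its proof, we work under the standing assumption of \cite{KMPBW}, called there the \emph{sufficient stability assumption}:
\begin{equation}\label{eq:stab}
\|\bt\|_1\le1-\eta,\qquad 0<\eta<1 .
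\end{equation}
Write $\theta(z)=\sum_{\ell=1}^p\theta_\ell z^\ell$ and $1/(1-\theta(z))=\sum_{a\ge0}\psi_az^a$. This series equals $\sum_{m\ge0}\theta(z)^m$, and the $\ell_1$ norm of the coefficients is submultiplicative. Hence
\begin{equation}\label{eq:ma}
x_k=\sum_{a\ge0}\psi_aw_{k-a},\qquad \sum_{a\ge0}|\psi_a|\le\sum_{m\ge0}\|\bt\|_1^m\le\frac1\eta .
\end{equation}
The power spectral density is $S(\omega)=\sw^2/|1-\theta(e^{-\mathrm i\omega})|^2$, so that
\begin{equation}\label{eq:kappa}
\kappa:=\inf_\omega S(\omega)\ge\frac{\sw^2}{(1+\|\bt\|_1)^2}.
\end{equation}
The spectral spread is $\rho=\sup S/\inf S$. Under (\ref{eq:stab}) we have $\kappa\ge\sw^2/4$ and $\rho\le4/\eta^2$.

Finally, $\sigma_s(\bt)$ denotes the $\ell_1$ norm of what remains of $\bt$ when its $s$ entries of largest magnitude are removed.

\section{Theoretical Results}\label{sec:res}

\subsection{$\ell_1$-regularized least squares estimation}
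For $\bv\in\mathbb R^p$, the empirical and expected losses are
\[
\Ls(\bv):=\frac1n\sum_{k=1}^n\Big(x_k-\sum_{\ell=1}^pv_\ell x_{k-\ell}\Big)^2,\qquad \Lp(\bv):=\E\,\Ls(\bv).
\]
The estimator studied in \cite{KMPBW} is
\begin{equation}\label{eq:lasso}
\hbt\in\argmin_{\bv\in\boldsymbol\Theta}\ \Ls(\bv)+\gamma_n\|\bv\|_1,\qquad
\boldsymbol\Theta:=\{\bv\in\mathbb R^p:\|\bv\|_1<1-\eta\}.
\end{equation}
The objective is continuous and $\bt$ lies in the closure of $\boldsymbol\Theta$. Every solution therefore satisfies
\begin{equation}\label{eq:basic}
\Ls(\hbt)+\gamma_n\|\hbt\|_1\le\Ls(\bt)+\gamma_n\|\bt\|_1 .
\end{equation}
We use only (\ref{eq:basic}) and $\|\hbt\|_1\le1$, so the ball $\boldsymbol\Theta$ may equally be taken closed.

\subsection{Estimation performance guarantees}
The following statement contains Theorem~1 of \cite{KMPBW}, whose names for the constants we keep.

\begin{thm}\label{thm:main}
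Assume (\ref{eq:stab}). Fix any $d_4>0$ and put
\[
d_2=\frac{4K^2}{\eta^2}\sqrt{8(d_4+2)},\qquad d_3=\frac{8d_2}{\sw^2}.
\]
Let $n\ge1$ and $\gamma_n=d_2\sqrt{\frac{\log p}{n}}$. With probability at least $1-3p^{-d_4}$, every solution of (\ref{eq:lasso}) satisfies, for all $1\le s\le p$,
\begin{equation}\label{eq:main}
\big\|\hbt-\bt\big\|_2\le d_3\sqrt{\frac{s\log p}{n}}+\sqrt{d_3\,\sigma_s(\bt)}\,\sqrt[4]{\frac{\log p}{n}} .
\end{equation}
\end{thm}

Like the explicit constants of \cite{KMPBW}, these are written in terms of $\eta$, which bounds the spectral spread. A variant of the proof gives constants in terms of $\rho$ itself. It also covers any stable process, meaning that $1-\theta(z)\ne0$ for $|z|\le1$.

\begin{corollary}\label{cor:stable}
Let the process be stable with $\|\bt\|_1\le B$, and replace $\boldsymbol\Theta$ by any subset of $\mathbb R^p$ whose closure contains $\bt$. If $n\ge2(d_4+2)\log p$, the conclusion of Theorem~\ref{thm:main} holds with
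\[
d_2=32(1+B)K^2\rho\sqrt{8(d_4+2)},\qquad d_3=\frac{2(1+B)^2d_2}{\sw^2}.
\]
Under (\ref{eq:stab}) one can take $B=1$, and the constants then depend on $\bt$ only through $\rho$.
\end{corollary}

\rem{1} Theorem~1 of \cite{KMPBW} asserts (\ref{eq:main}) under two further hypotheses, $\sigma_s(\bt)=\mathcal O(\sqrt s)$ and (\ref{eq:old}). Theorem~\ref{thm:main} needs neither. The condition on $n$ in Corollary~\ref{cor:stable} follows from (\ref{eq:old}) with $d_0=3(d_4+2)$ and any $d_1\ge0$. The corollary allows the unconstrained LASSO, as well as minimization over all stable models. For stable processes outside (\ref{eq:stab}), we do not claim constants that are independent of $\|\bt\|_1$.

\rem{2} In \cite{KMPBW} the failure probability is written as $\mathcal O(n^{-d_4})$. The problem is posed there for $n\ll p$ and the proof uses $p>n$, in which case $3p^{-d_4}\le3n^{-d_4}$. For $n\le p^C$, the same rate follows by applying Theorem~\ref{thm:main} with $Cd_4$ in place of $d_4$. For unrestricted $n$, our proof gives failure probability at most $3n^{-d_4}$ once $\log p$ is replaced by $\log\max\{n,p\}$ in $\gamma_n$ and in (\ref{eq:main}).

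Some convention of this kind is necessary. Fix $p$, take $\bt=\mathbf 0$ and $s=1$, and let $n\to\infty$. Outside an event of vanishing probability, (\ref{eq:main}) and the optimality condition for the first coordinate bound $|n^{-1/2}\sum_kw_kw_{k-1}|$ by a constant. By the central limit theorem, such a bound fails with probability bounded away from zero.

\rem{3} The absence of a sampling requirement has a simple explanation. Lemma~\ref{lem:det} with $s=0$ gives the slow rate $\|\hbt-\bt\|_2\le\sqrt{d_3}\,(\log p/n)^{1/4}$. This already implies (\ref{eq:main}) when $s\ge d_3^{-1}\sqrt{n/\log p}$, which is, up to constants, the range in which an entrywise bound no longer yields the RE condition. The cost of our approach is that $\gamma_n$ must dominate all the covariance errors, and not just the gradient at $\bt$. This affects only the values of $d_2$ and $d_3$, which we have not optimized.

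\rem{4} The proof also avoids two problematic steps of \cite{KMPBW}. There, a product of independent sub-Gaussian variables is treated as sub-Gaussian, whereas in general it is only sub-exponential. Also, restricted strong convexity is asserted on a set that contains a neighborhood of the origin when $\sigma_s(\bt)>0$. For $n<p$, such a set contains nonzero vectors in the kernel of the design.

\section{Conclusions}\label{sec:conc}
We have derived the LASSO error bound of \cite{KMPBW} from a scalar Chernoff bound and one deterministic inequality, with no condition linking $n$ to the sparsity level. The assumption $\|\bt\|_1\le1-\eta$ does three jobs: it makes the impulse response summable, it bounds the spectrum from below, and it makes the fluctuation of the loss Lipschitz in the norm of the penalty. The argument says nothing about the restricted eigenvalues of the design, and so it does not address the separate result of \cite{KMPBW} on greedy estimation.

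\appendices
\section{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:stable}}

\subsection{Concentration of the sample covariances}
Define the symmetric matrix $\boldsymbol\Delta$ and the number $\delta$ by
\[
\Delta_{ij}:=\frac1n\sum_{k=1}^n\big(x_{k-i}x_{k-j}-\E[x_{k-i}x_{k-j}]\big)\quad(0\le i,j\le p),\qquad
\delta:=\max_{i,j}|\Delta_{ij}| .
\]
In the next proof, the device of splitting lagged products into two groups is the one used for i.i.d.\ Toeplitz matrices by Haupt et al.\ \cite{HBRN}.

\begin{lemma}\label{lem:cov}
Let $M=K^2/\eta^2$. For $0<t\le2$, we have $\mathbb P(\delta>Mt)\le3p^2e^{-nt^2/8}$.
\end{lemma}

\begin{proof}
Let $Z=w_aw_b/K^2$, where $a=b$ is allowed. By (\ref{eq:subg}), the bound $|w_aw_b|\le(w_a^2+w_b^2)/2$ and convexity, $\E e^{|Z|}\le2$. For $|\lambda|\le1$, the exponential series gives $e^{\lambda Z}\le1+\lambda Z+\lambda^2(e^{|Z|}-1)$. Thus $\E e^{\lambda Z}\le1+\lambda\E Z+\lambda^2$, and
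\begin{equation}\label{eq:scalar}
\E e^{\lambda(Z-\E Z)}\le e^{\lambda^2},\qquad|\lambda|\le1 .
\end{equation}

Next consider
\[
T_{a,b}:=K^{-2}\sum_{k=1}^n\big(w_{k-a}w_{k-b}-\E[w_{k-a}w_{k-b}]\big).
\]
Terms with indices $k\ne k'$ share an innovation only if $|k-k'|=|a-b|$. Split the sum as $T'+T''$ according to the parity of $\lfloor k/|a-b|\rfloor$, or arbitrarily if $a=b$. Within each part the terms involve disjoint sets of innovations, so they are independent. By the Cauchy--Schwarz inequality and (\ref{eq:scalar}),
\[
\E e^{\lambda T_{a,b}}\le\big(\E e^{2\lambda T'}\,\E e^{2\lambda T''}\big)^{1/2}\le e^{2n\lambda^2},\qquad|\lambda|\le\tfrac12 .
\]
Now (\ref{eq:ma}) gives
\[
\frac{n\Delta_{ij}}{M}=\sum_{a,b\ge0}\eta^2\psi_a\psi_b\,T_{i+a,\,j+b},\qquad\sum_{a,b\ge0}\eta^2|\psi_a\psi_b|\le1,
\]
with absolute convergence almost surely and in $L^1$. This is a convex combination of the variables $\pm T_{a,b}$ and $0$. By Jensen's inequality,
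\begin{equation}\label{eq:mgf}
\E e^{\lambda n\Delta_{ij}/M}\le e^{2n\lambda^2},\qquad|\lambda|\le\tfrac12 .
\end{equation}

Markov's inequality with $\lambda=\pm t/4$ yields $\mathbb P(|\Delta_{ij}|>Mt)\le2e^{-nt^2/8}$. Sum over $i\le j$ and use $(p+1)(p+2)\le3p^2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
The second lemma holds for every realization of the data.

\begin{lemma}\label{lem:det}
Suppose that $\hbt$ satisfies (\ref{eq:basic}) and that $\gamma_n\ge\delta\,(2+\|\bt\|_1+\|\hbt\|_1)$. Then, for $0\le s\le p$,
\[
\|\hbt-\bt\|_2\le\frac{2\gamma_n\sqrt s}{\kappa}+\sqrt{\frac{2\gamma_n\sigma_s(\bt)}{\kappa}} .
\]
\end{lemma}

\begin{proof}
Since $w_k$ is centered and independent of the past, every fixed $\bh\in\mathbb R^p$ satisfies
\begin{equation}\label{eq:curv}
\Lp(\bt+\bh)-\Lp(\bt)=\E\Big(\sum_\ell h_\ell x_{k-\ell}\Big)^2
=\frac1{2\pi}\int_{-\pi}^{\pi}\Big|\sum_\ell h_\ell e^{-\mathrm i\ell\omega}\Big|^2S(\omega)\,d\omega\ge\kappa\|\bh\|_2^2 .
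\end{equation}
The fluctuation $D:=\Ls-\Lp$ is the quadratic form $D(\bv)=\tilde\bv^T\boldsymbol\Delta\tilde\bv$, where $\tilde\bv:=(1,-v_1,\dots,-v_p)^T$. Hence, for all $\bu,\bv\in\mathbb R^p$,
\begin{equation}\label{eq:lip}
D(\bu)-D(\bv)=(\tilde\bu+\tilde\bv)^T\boldsymbol\Delta(\tilde\bu-\tilde\bv)\le\delta\,(2+\|\bu\|_1+\|\bv\|_1)\,\|\bu-\bv\|_1 .
\end{equation}
Take $\bh=\hbt-\bt$. By (\ref{eq:curv}), and then by (\ref{eq:basic}) and (\ref{eq:lip}),
\begin{align*}
\kappa\|\bh\|_2^2&\le\big[\Ls(\hbt)-\Ls(\bt)\big]+\big[D(\bt)-D(\hbt)\big]\\
&\le\gamma_n\sum_{\ell=1}^p\big(|\theta_\ell|-|\theta_\ell+h_\ell|+|h_\ell|\big)\\
&\le2\gamma_n\sum_{\ell=1}^p\min\{|h_\ell|,|\theta_\ell|\}
\ \le\ 2\gamma_n\big(\sqrt s\,\|\bh\|_2+\sigma_s(\bt)\big).
\end{align*}
The third step is the triangle inequality. In the last step, the minimum is bounded by $|h_\ell|$ at the $s$ largest entries of $\bt$ and by $|\theta_\ell|$ elsewhere. To finish, note that $y^2\le\alpha y+\beta$ with $\alpha,\beta\ge0$ implies $y\le\alpha+\sqrt\beta$.
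\end{proof}

To prove the theorem, put $t=\sqrt{8(d_4+2)\log p/n}$, so that $\gamma_n=4Mt$. Suppose that $t\le2$. By Lemma~\ref{lem:cov}, $\gamma_n\ge4\delta$ with probability at least $1-3p^{-d_4}$. On this event Lemma~\ref{lem:det} applies to every solution, because $\|\bt\|_1\le1$ and $\|\hbt\|_1\le1$. Its conclusion gives (\ref{eq:main}), since $2\gamma_n/\kappa\le8\gamma_n/\sw^2=d_3\sqrt{\log p/n}$.

If $t>2$, then (\ref{eq:main}) is trivial: its first term is at least $32Mt/\sw^2>2$, while $\|\hbt-\bt\|_2\le2$. \QEDB

\subsection{Generalization to stable AR processes}
This subsection is needed only for Corollary~\ref{cor:stable}. We obtain (\ref{eq:mgf}) from a different convex combination, following the decoupling proof of the Hanson--Wright inequality by Rudelson and Vershynin \cite{RV}. For a stable process the $\psi_a$ decay geometrically, and the series for $x_k$ in (\ref{eq:ma}), the bound (\ref{eq:kappa}) and Lemma~\ref{lem:det} remain valid.

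\begin{lemma}\label{lem:rho}
For a stable process, Lemma~\ref{lem:cov} holds with $M=8K^2\rho$.
\end{lemma}

\begin{proof}
It suffices to prove (\ref{eq:mgf}), and by scaling we may take $K=1$. We first note that
\begin{equation}\label{eq:lin}
\E e^{\mu w_a}\le e^{\mu^2},\qquad\mu\in\mathbb R .
\end{equation}
For $|\mu|\le1$, the inequality $e^y\le y+e^{y^2}$ bounds the left side by $2^{\mu^2}$. For $|\mu|\ge1$, the inequality $\mu w_a\le\mu^2/4+w_a^2$ bounds it by $2e^{\mu^2/4}$.

In the series for $x_k$, keep only the innovations $\bw=(w_a)_{-N\le a\le n}$. The vector $(x_{k-i})_{k=1}^n$ becomes $\mathbf A_i\bw$, where $\mathbf A_i$ is an $n$-row submatrix of the operator of convolution by $\psi$. Its squared operator norm is at most $\sup S/\sw^2$. This is at most $\rho$, because $\sw^2/S$ has mean $1+\|\bt\|_2^2\ge1$ and so $\inf S\le\sw^2$. Thus $\bG:=\mathbf A_i^T\mathbf A_j/\rho$ has norm at most $1$ and rank at most $n$. Write
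\[
Q:=\bw^T\bG\bw-\E[\bw^T\bG\bw]=U+4\operatorname*{avg}_IV_I,\qquad
U:=\sum_aG_{aa}(w_a^2-\sw^2),\qquad V_I:=\bw_I^T\bG_I\bw_{I^c},
\]
where the average is over all subsets $I$ of the indices and $\bG_I$ is the $I\times I^c$ block of $\bG$.

Let $|\mu|\le1/3$. Since $|G_{aa}|\le1$ and $\sum_aG_{aa}^2\le\|\bG\|_F^2\le n$, (\ref{eq:scalar}) gives $\E e^{\mu U}\le e^{n\mu^2}$. Let $\mathbf g$ be a standard Gaussian vector independent of $\bw$. Applying (\ref{eq:lin}) first to $\bw_I$ and then to $\bw_{I^c}$,
\[
\E e^{\mu V_I}\le\E e^{\mu^2\|\bG_I\bw_{I^c}\|_2^2}=\E e^{\sqrt2\mu\,\mathbf g^T\bG_I\bw_{I^c}}
\le\E e^{2\mu^2\|\bG_I^T\mathbf g\|_2^2}\le(1-4\mu^2)^{-n/2}\le e^{4n\mu^2}.
\]
Here we used that $\bG_I$ has at most $n$ nonzero singular values, each at most $1$.

As $Q/5$ is a convex combination of $U$ and the $V_I$, we get $\E e^{\mu Q/5}\le e^{4n\mu^2}$. The choice $\mu=5\lambda/8$ gives $\E e^{\lambda Q/8}\le e^{2n\lambda^2}$ for $|\lambda|\le1/2$. Finally, $Q\to n\Delta_{ij}/\rho$ almost surely as $N\to\infty$, and Fatou's lemma gives (\ref{eq:mgf}).
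\end{proof}

To prove Corollary~\ref{cor:stable}, take $t$ as before and $M=8K^2\rho$. Then $t\le2$ and $\gamma_n=4(1+B)Mt$. By Lemma~\ref{lem:rho}, $\gamma_n\ge4(1+B)\delta$ with probability at least $1-3p^{-d_4}$. Since $\bt$ minimizes $\Lp$, on this event
\[
\|\nabla\Ls(\bt)\|_\infty=\|\nabla D(\bt)\|_\infty\le2(1+B)\delta\le\gamma_n/2 .
\]
The convexity of $\Ls$ and (\ref{eq:basic}) now give $\|\hbt\|_1\le\|\bt\|_1+\frac12\|\hbt-\bt\|_1$, whence $\|\hbt\|_1\le3B$. Lemma~\ref{lem:det} therefore applies, and $\kappa\ge\sw^2/(1+B)^2$ by (\ref{eq:kappa}). \QEDB

\begin{thebibliography}{15}

\bibitem{KMPBW}
A.~Kazemipour, S.~Miran, P.~Pal, B.~Babadi, and M.~Wu, ``Sampling requirements for stable autoregressive estimation,'' \emph{IEEE Trans. Signal Process.}, vol.~65, 2017; arXiv:1605.01436.

\bibitem{Rudzkis}
R.~Rudzkis, ``Large deviations for estimates of spectrum of stationary series,'' \emph{Lithuanian Math. J.}, vol.~18, no.~2, pp. 214--226, 1978.

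\bibitem{BRT}
P.~J. Bickel, Y.~Ritov, and A.~B. Tsybakov, ``Simultaneous analysis of Lasso and Dantzig selector,'' \emph{Ann. Statist.}, vol.~37, no.~4, pp. 1705--1732, 2009.

\bibitem{NRWY}
S.~N. Negahban, P.~Ravikumar, M.~J. Wainwright, and B.~Yu, ``A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers,'' \emph{Statist. Sci.}, vol.~27, no.~4, pp. 538--557, 2012.

\bibitem{BM}
S.~Basu and G.~Michailidis, ``Regularized estimation in sparse high-dimensional time series models,'' \emph{Ann. Statist.}, vol.~43, no.~4, pp. 1535--1567, 2015.

\bibitem{WLT}
K.~C. Wong, Z.~Li, and A.~Tewari, ``Lasso guarantees for time series estimation under subgaussian tails and $\beta$-mixing,'' arXiv:1602.04265, 2016.

\bibitem{KC}
A.~B. Kock and L.~Callot, ``Oracle inequalities for high dimensional vector autoregressions,'' \emph{J. Econometrics}, vol.~186, 2015; arXiv:1311.0811.

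\bibitem{ML}
E.~F. Mendes and F.~Lopes, ``Concentration inequalities for high-dimensional linear processes with dependent innovations,'' arXiv:2307.12395, 2023.

\bibitem{GR}
E.~Greenshtein and Y.~Ritov, ``Persistence in high-dimensional linear predictor selection and the virtue of overparametrization,'' \emph{Bernoulli}, vol.~10, no.~6, pp. 971--988, 2004.

\bibitem{Chatterjee}
S.~Chatterjee, ``Assumptionless consistency of the Lasso,'' arXiv:1303.5817, 2013.

\bibitem{vdG}
S.~A. van de Geer, ``High-dimensional generalized linear models and the Lasso,'' \emph{Ann. Statist.}, vol.~36, no.~2, pp. 614--645, 2008.

\bibitem{LW}
P.-L. Loh and M.~J. Wainwright, ``Regularized M-estimators with nonconvexity: Statistical and algorithmic theory for local optima,'' \emph{J. Mach. Learn. Res.}, vol.~16, 2015; arXiv:1305.2436.

\bibitem{HLL}
F.~Han, H.~Lu, and H.~Liu, ``A direct estimation of high dimensional stationary vector autoregressions,'' \emph{J. Mach. Learn. Res.}, vol.~16, 2015; arXiv:1307.0293.

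\bibitem{HBRN}
J.~Haupt, W.~U. Bajwa, G.~Raz, and R.~Nowak, ``Toeplitz compressed sensing matrices with applications to sparse channel estimation,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~11, pp. 5862--5875, 2010.

\bibitem{RV}
M.~Rudelson and R.~Vershynin, ``Hanson--Wright inequality and sub-Gaussian concentration,'' \emph{Electron. Commun. Probab.}, vol.~18, no.~82, pp. 1--9, 2013.

\end{thebibliography}

\end{document}
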